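# Exactly Unbiased Matrix Completion: Efficiency and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

De-biased estimators for matrix completion are only approximately unbiased, yet they are judged against Cramér–Rao bounds, which concern exactly unbiased estimators. This paper asks whether the bias can be removed altogether, and at what cost.

Conditional on the sampling pattern, no finite-variance estimator of a missing entry is unbiased. On average over the pattern, the cost depends on incoherence. We construct a polynomial-time estimator that is unbiased for every $n\times n$ matrix of rank at most $r$. On incoherent matrices with sufficient signal it attains the Cramér–Rao bound, including the constant. Over all bounded rank-$r$ matrices, however, unbiasedness changes the sample complexity, even without noise. Biased estimators need about $nr$ entries. Up to logarithmic factors, unbiased estimators need $n^{4/3}$ entries for $r=1$, $n^{3/2-1/(8r)+O(r^{-2})}$ entries for fixed $r$, and $\sqrt r\,n^{3/2}$ entries for $r\ge\log n$, and these numbers suffice.

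## 1 Introduction

### 1.1 Motivation: can the bias be removed altogether?

Suppose each entry of a rank-$r$ matrix $M^\star$ is revealed with probability $p$, in Gaussian noise of variance $\sigma^2$. Chen, Fan, Ma and Yan [CFMY19] correct a regularized estimate $Z$ in two steps:

$$Z^0=Z+p^{-1}\mathcal P_\Omega(M-Z),\qquad M^{\mathsf d}=\mathcal P_{\text{rank-}r}(Z^0).\tag{1.1}$$

Here $\Omega$ is the set of revealed entries and $M$ holds the noisy values. If $Z$ comes from independent data, then $Z^0$ is exactly unbiased, but its mean squared error is at least $n^2\sigma^2/p$. The projection lowers the error to $(2+o(1))nr\sigma^2/p$, which they match with a lower bound for unbiased estimators. Being nonlinear, the projection also gives up exact unbiasedness.

Can one estimator have both properties? The question matters whenever estimates are averaged over many sites or periods, since averaging reduces variance and leaves bias unchanged.

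### 1.2 A preview of our results

1. Given $\Omega$, a missing entry has no unbiased estimator of finite variance, even locally (Proposition 1).
2. Subtracting suitable $(r+1)\times(r+1)$ determinants from $Z^0$ gives an estimator that is unbiased over $\Omega$ and the noise. Under conditions close to those of [CFMY19], it is efficient (Theorem 1).
3. Without incoherence, unbiasedness costs a polynomial factor in sample size, and the exponent depends on the rank (Theorems 2 and 3).

The table gives the number of noiseless entries at which an unbiased estimator can have vanishing mean squared error per entry, uniformly over bounded matrices. Logarithmic factors are omitted.

| Rank | Necessary | Sufficient | If bias is allowed |
|---|---|---|---|
| $1$ | $n^{4/3}$ | $n^{4/3}$ | $n$ |
| $2$ | $n^{7/5}$ | $n^{10/7}$ | $n$ |
| fixed $r\ge3$ | $n^{3/2-1/(8r-14)}$ | $n^{3/2-1/(8r-2)}$ | $n$ |
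| $r\ge\log n$ | $\sqrt r\,n^{3/2}$ | $\sqrt r\,n^{3/2}$ | $nr$ |

For fixed $r\ge2$ we do not determine the exact exponent. The two bounds on it differ by $O(r^{-2})$.

## 2 Models and notation

**Ground truth.** The matrix $M^\star\in\mathbb R^{n\times n}$ has rank at most $r$. When its rank is $r$, write its compact SVD as $U^\star\Sigma^\star V^{\star\top}$. Its extreme nonzero singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$. It is $\mu$-incoherent if all rows of $U^\star$ and $V^\star$ have norm at most $\sqrt{\mu r/n}$. Let $\mathcal P_T$ be the orthogonal projection onto the tangent space $T=\{U^\star A^\top+BV^{\star\top}\}$.

**Observation model.** Each index belongs to the *mask* $\Omega$ independently with probability $p$. We observe $M_{ij}=M^\star_{ij}+E_{ij}$ for $(i,j)\in\Omega$, with independent $E_{ij}\sim\mathcal N(0,\sigma^2)$. The parameters $r,p,\sigma$ are known, and $\tau=\sigma/\sqrt p$.

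**Unbiasedness.** An estimator $\widehat M$ is *unbiased* if $\mathbb E\widehat M=M^\star$ for every $M^\star$ of rank at most $r$. The expectation includes the mask. Randomization is allowed; averaging it out preserves the mean and cannot increase the variance.

**Splitting the data.** Given positive weights $w_k$ summing to one, the data can be turned into independent samples $(\Omega_k,M^{(k)})$ with rates $p_k=w_kp$ and noise variances $\sigma^2/w_k$. The union of independent masks with these rates has rate at most $p$, so they can be generated inside $\Omega$. For each observed entry, draw independent $G_k\sim\mathcal N(0,\sigma^2/w_k)$ and put $M_{ij}^{(k)}=M_{ij}+G_k-\sum_lw_lG_l$. These Gaussian variables are uncorrelated and have the stated variances (cf. [LDWR]).

**Other notation.** We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise norms, and $\operatorname{adj}$ for the adjugate. The symbol $\lesssim$ hides a constant, which may depend on $r$ when $r$ is fixed. The symbol $\lessapprox$ hides a factor $C_r(\log n)^{C_r}$. Throughout, $n$ is sufficiently large.

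## 3 Unbiased procedures and main results

### 3.1 Background: which notion of unbiasedness?

The lower bounds of [CFMY19] are conditional on $\Omega$. Without the help of their oracle, unbiasedness in that sense is unattainable. The unconditional notion leads to the same benchmark.

**Proposition 1.** *Let $\sigma>0$.*

*(a) Fix $\Omega$, an index $(i,j)\notin\Omega$, and $M^\star$ of rank $r$. No estimator of entry $(i,j)$ with finite conditional variance at $M^\star$ is conditionally unbiased at all rank-$r$ matrices near $M^\star$.*

*(b) At every rank-$r$ matrix, any unbiased estimator obeys $\operatorname{Var}\langle A,\widehat M\rangle\ge\tau^2\|\mathcal P_TA\|_{\mathrm F}^2$ for all $A$. At $M^\star=0$ it obeys $\operatorname{Var}(\widehat M_{ij})\ge\tau^2$.*

The proof is in Appendix A.1.

### 3.2 Constructing an unbiased estimator

For $U,V\in\mathbb R^{n\times r}$ with orthonormal columns, define

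$$N(W)=\det(U^\top WV)\,W-WV\operatorname{adj}(U^\top WV)\,U^\top W.\tag{3.1}$$

Its $(i,j)$ entry is the bordered determinant $\det([U,e_i]^\top W[V,e_j])$. By the Cauchy–Binet formula, this is a linear combination of minors of $W$ of order $r+1$. If $W$ has independent entries with mean $M^\star$, each such minor has mean zero. Hence $\mathbb EN(W)=0$ for any fixed $U$ and $V$.

The estimator takes a weight $\varepsilon\le1/4$ and a level $b>0$.

1. Split the data into samples $0,1,2$ with weights $\varepsilon,\varepsilon,1-2\varepsilon$.
2. From sample $0$, compute the nuclear-norm penalized estimate, tuned as in [CFMY19], and its best rank-$r$ approximation $\widetilde Z$. Let $U,V$ hold the top $r$ singular vectors of $\widetilde Z$. Let $Z$ be $\widetilde Z$ with entries clipped to $[-b,b]$.
3. For $k=1,2$, form $W_k=Z+p_k^{-1}\mathcal P_{\Omega_k}(M^{(k)}-Z)$ and $K_k=U^\top W_kV$.
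4. Put $\nu=(b+\sigma/\sqrt\varepsilon)/p_1$. Set $\gamma=1/\det K_1$ if the smallest singular value of $K_1$ is at least $r^{3/2}\nu$, and $\gamma=0$ otherwise. Return

$$M^{\mathsf u}=W_2-\gamma N(W_2).\tag{3.2}$$

### 3.3 Main results: no cost under incoherence

**Theorem 1.** *The estimator $M^{\mathsf u}$ is unbiased for every choice of $\varepsilon$ and $b$. Suppose further that $M^\star$ has rank $r$ and is $\mu$-incoherent, that $(\log n)^{-1/2}\le\varepsilon\le1/4$, and that for a large constant $C$,*

$$\varepsilon np\ge C\kappa^4\mu^2r^2\log^3n,\qquad \varepsilon\sigma_{\min}\ge C\tau\sqrt{\kappa^4\mu rn\log n},\tag{3.3}$$

$$\|M^\star\|_\infty\le b\le\min\Big\{n\sigma,\ \frac{\varepsilon p\,\sigma_{\min}}{C\sqrt{r^3\log n}}\Big\}.\tag{3.4}$$

*Then for every $A\in\mathbb R^{n\times n}$,*

$$\sqrt{\operatorname{Var}\langle A,M^{\mathsf u}\rangle}\le(1+O(\varepsilon))\,\tau\|\mathcal P_TA\|_{\mathrm F}+O\Big(\frac{r\tau^2}{\varepsilon\sigma_{\min}}\Big)\|A\|_{\mathrm F}.\tag{3.5}$$

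Condition (3.4) asks for a rough upper bound on the entries. It also caps the signal-to-noise ratio. Some cap is needed, because (3.5) bounds the full variance and a whole row is unobserved with positive probability.

**Corollary 1.** *Under these conditions,*

$$\mathbb E\|M^{\mathsf u}-M^\star\|_{\mathrm F}^2=(2+O(\varepsilon))\frac{nr\sigma^2}{p}.$$

*If also $\|U^\star_{i,\cdot}\|_2+\|V^\star_{j,\cdot}\|_2\ge r\tau/(\varepsilon^2\sigma_{\min})$, then*

$$\operatorname{Var}(M^{\mathsf u}_{ij})=(1+O(\varepsilon))\frac{\sigma^2}{p}\big(\|U^\star_{i,\cdot}\|_2^2+\|V^\star_{j,\cdot}\|_2^2\big).$$

*No unbiased estimator improves on either expression by more than a factor $1+O(\varepsilon)$.*

*Proof.* Apply (3.5) and Proposition 1(b) to $A=e_ie_j^\top$, for which
$$\|\mathcal P_TA\|_{\mathrm F}^2=\|U^\star_{i,\cdot}\|_2^2+\|V^\star_{j,\cdot}\|_2^2-\|U^\star_{i,\cdot}\|_2^2\|V^\star_{j,\cdot}\|_2^2.$$
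For the first claim, sum over $(i,j)$ using Minkowski's inequality and $\dim T=r(2n-r)$. Condition (3.3) gives $\mu r/n\le\varepsilon$ and $\tau\sqrt{nr}/(\varepsilon\sigma_{\min})\le\varepsilon$. ∎

As $\varepsilon\to0$, these are the error and variance obtained for $M^{\mathsf d}$ in [CFMY19]. Moreover, the average of $M^{\mathsf u}$ over $m$ independent data sets has risk $(2+O(\varepsilon))nr\sigma^2/(mp)$. It therefore matches the pooled Cramér–Rao bound for every $m$.

### 3.4 Main results: a polynomial cost without incoherence

Let $\mathcal B_r$ be the set of matrices of rank at most $r$ with entries in $[-1,1]$, and define

$$\mathsf R_r=\inf_{\widehat M\text{ unbiased}}\ \sup_{M^\star\in\mathcal B_r}\mathbb E\|\widehat M-M^\star\|_{\mathrm F}^2.$$

If bias is allowed, risk $(1+\sigma^2)nr/p$ is achievable up to logarithmic factors, with no incoherence assumption [KLT11]. Set

$$q_1=1,\qquad q_2=2,\qquad q_r=2r-4\quad(r\ge3).$$

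**Theorem 2 (Fixed rank).** *Fix $r$, and let $\sigma=0$ and $1/n\le p\le1/2$. Then*

$$\frac{1}{\log n}\Big[\frac np+\frac{n}{p^2}(np)^{-1/q_r}\Big]\ \lesssim\ \mathsf R_r\ \lessapprox\ \frac np+\frac n{p^2}(np)^{-1/(2r-1)}.$$

*In particular, $\mathsf R_1$ equals $n/p+p^{-3}$ up to logarithmic factors. The lower bound holds for every $\sigma\ge0$.*

**Theorem 3 (Growing rank).** *Let $\sigma\ge0$, $p\le1/2$ and $\log n\le r\le np$. Then*

$$\frac{\sigma^2n^2}{p}+\frac{nr}{p^2\log^8n}\ \lesssim\ \mathsf R_r\ \lesssim\ \frac{\sigma^2n^2}{p}+\frac{nr}{p^2}.$$

*The upper bound is attained by $Z^0$ in (1.1), with $Z$ a spectral estimate from an independent sample.*

Thus the unprojected estimator $Z^0$, which is far from efficient on incoherent matrices, is nearly minimax among unbiased estimators once $r\ge\log n$.

The table in Section 1.2 follows by comparing these bounds with $n^2$. Indeed, $np^{-2}(np)^{-1/q}=n^2$ exactly when $n^2p=n^{3/2-1/(4q+2)}$. Smaller values of $p$ than those treated cannot help, since observations can be discarded.

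### 3.5 Some intuition

In (3.2), $\gamma\det K_2$ is very close to one. The two full-rank terms therefore almost cancel, leaving approximately $W_2VK_2^{-1}U^\top W_2$. To first order, this rank-$r$ matrix behaves like the projection in (1.1).

For the lower bounds, consider an entry about which the remaining data say almost nothing. An unbiased estimator must weight its observation by about $1/p$, at a variance cost of $1/p$. A random rank-one sign matrix on a block of side $c/p$ has about $p^{-2}$ such entries. This gives the term $p^{-3}$.

For larger ranks, the hard instances are tall strips in which a row has $\rho\ll1$ observations on average. Most rows lie in a known subspace of dimension $r-1$, and a few leave it in a hidden direction. A departure is typically visible only when about $r$ entries of the row are observed. This is so rare that weighting by $1/p$ remains necessary throughout the strip. A higher rank permits a wider strip.

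## 4 Prior art

**Inference for matrix completion.** The closest work is [CFMY19], which builds on [CCF+20]. Later papers treat linear forms [XY21, MDXY23] and more general models [CHLZ23, HG26]. They show that the bias is asymptotically negligible. Constrained Cramér–Rao bounds for low-rank matrices appear in [TN11]. The only exactly unbiased completion estimators we know of are inverse probability weighting [HT52] and its recentered form $Z^0$. We know of no earlier determination of the sample complexity of unbiased completion.

**Exactly unbiased estimation.** Jung, Ben-Haim, Hlawatsch and Eldar [JBHE11] study unbiased estimation of sparse vectors. Their mean-zero products of coordinates are a diagonal analogue of (3.1). Exact corrections to ratio estimators go back to [HR54]. The fact that expectation can commute with a determinant is exploited in [DM19, DLM20], and our row-wise estimator in Appendix C.2 adapts the volume-sampling identity of [DW17]. The rank-$r$ matrix in Section 3.5 is a generalized Nyström approximation [Nak20]. The problem in [BCH25], unbiased random compression of a known matrix, is different from ours.

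**Proof techniques.** Our lower bounds use information percolation [AB20, PW20] and a contraction estimate in the spirit of [OP22]; we prove the versions we need. The reduction to strips borrows a counting argument from work on minrank [ABG+20] and is related to partial completion [KLL+23]. Learning a row space from pairs of observations appears in [CLV23], and reducing leverage by modifying few coordinates appears in [CLM+15].

## 5 Architecture of the proof

### 5.1 Efficiency (Proof of Theorem 1)

Given samples $0$ and $1$, the matrix $W_2$ has independent entries with mean $M^\star$, so $N(W_2)$ has conditional mean zero. Since $Z$ and $\gamma$ are bounded, $M^{\mathsf u}$ is integrable. It is therefore unbiased.

For the variance, we use the following consequence of the factor bounds in [CFMY19, Appendix A.2]. Suppose a sample has parameters $(p,\sigma)$ with $np\ge C\kappa^4\mu^2r^2\log^3n$ and $\sigma_{\min}\ge C\tau\sqrt{\kappa^4\mu rn\log n}$. With penalty $C_\lambda\sigma\sqrt{np}$, for a large constant $C_\lambda$, one has with probability $1-O(n^{-10})$

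$$\|\widetilde Z-M^\star\|_{\mathrm F}\lesssim\kappa\tau\sqrt{nr},\qquad \|\widetilde Z-M^\star\|_\infty\lesssim\kappa^2\mu r\sigma\sqrt{\frac{\log n}{np}}.$$

Apply this to sample $0$, whose parameters are $(\varepsilon p,\sigma/\sqrt\varepsilon)$. By (3.3), on an event $\mathcal E_0$ of probability $1-O(n^{-10})$,

$$\|Z-M^\star\|_\infty^2\le\varepsilon\sigma^2,\qquad \|\sin\Theta(U,U^\star)\|_{\mathrm F},\ \|\sin\Theta(V,V^\star)\|_{\mathrm F}\le\frac{\|\widetilde Z-M^\star\|_{\mathrm F}}{\sigma_{\min}}\le\frac\varepsilon2.\tag{5.1}$$

On $\mathcal E_0$, the entries of $W_1$ and $W_2$ have conditional variances at most $2\tau^2/\varepsilon^2$ and $(1+O(\varepsilon))\tau^2$, respectively.

Let $K=U^\top M^\star V$, and let $\pi^\star$ be the product of the nonzero singular values of $M^\star$. By (5.1), $|\det K|\ge\pi^\star/2$ and $\|K^{-1}\|\le2/\sigma_{\min}$. Define
$$\mathcal E=\mathcal E_0\cap\{\|K_1-K\|\le\sigma_{\min}/(8r)\}.$$
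The next two lemmas are proved in Appendix A.

**Lemma 1 (Rare events).** *On $\mathcal E$ we have $\gamma=1/\det K_1$ and $|\gamma|\le3/\pi^\star$. Moreover, $\mathbb E[\|M^{\mathsf u}-M^\star\|_{\mathrm F}^2;\mathcal E^c]\lesssim\tau^4/\sigma_{\min}^2$.*

**Lemma 2 (Fluctuation of minors).** *Let $f(W)=\sum_{|I|=|J|=m}\Theta_{IJ}\det W_{IJ}$, and let $f_k$ be the degree-$k$ part of $H\mapsto f(M^\star+H)$. If $H$ has independent centered entries of variance at most $v$, then*
$$\|f_k(H)\|_{L^2}\le\|\Theta\|_{\mathrm F}\sqrt{k!\,v^k}\;\mathsf e_{m-k}.$$
*Here $\mathsf e_j$ is the $j$th elementary symmetric polynomial in the singular values of $M^\star$.*

Near $M^\star$ we have $N(W)=\det(U^\top WV)[W-WV(U^\top WV)^{-1}U^\top W]$. The bracket vanishes at $M^\star$. Its differential there is $\mathcal L(H)=(I-P)H(I-Q)$, where
$$P=U^\star(U^\top U^\star)^{-1}U^\top,\qquad Q=V(V^{\star\top}V)^{-1}V^{\star\top}.$$
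Put $H=W_2-M^\star$ and $f=\langle A,N(\cdot)\rangle$. On $\mathcal E$,

$$\langle A,M^{\mathsf u}-M^\star\rangle=\langle A-\mathcal L^*A,H\rangle+(1-\gamma\det K)\langle\mathcal L^*A,H\rangle-\gamma\sum_{k\ge2}f_k(H).$$

We bound the $L^2$ norm of each term on $\mathcal E$, using $\mathsf e_{r-j}\le\binom rj\pi^\star\sigma_{\min}^{-j}$. The series below converge geometrically by (3.3).

*First term.* The map $\mathcal L^*$ fixes $T^\perp$, and (5.1) gives $\|\mathcal L^*-\mathcal P_{T^\perp}\|\le3\varepsilon$. Hence $\|A-\mathcal L^*A\|_{\mathrm F}\le(1+3\varepsilon)\|\mathcal P_TA\|_{\mathrm F}$. This term contributes $(1+O(\varepsilon))\tau\|\mathcal P_TA\|_{\mathrm F}$.

*Second term.* Given sample $0$, Lemma 2 with $m=r$ and $\|\Theta\|_{\mathrm F}=1$ gives $\|\det K_1-\det K\|_{L^2}\lesssim\pi^\star r\tau/(\varepsilon\sigma_{\min})$. Samples $1$ and $2$ are independent, so this term contributes $O(r\tau^2/(\varepsilon\sigma_{\min}))\|A\|_{\mathrm F}$.

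*Third term.* In orthonormal bases extending $U$ and $V$, we have $f(W)=\sum_{i,j>r}A_{ij}\det W_{[r]\cup i,[r]\cup j}$. Thus $\|\Theta\|_{\mathrm F}\le\|A\|_{\mathrm F}$. By Lemma 2, the contribution is at most a constant times
$$\tau\|A\|_{\mathrm F}\sum_{j\ge1}\sqrt{(j+1)!}\binom rj\Big(\frac{O(\tau)}{\sigma_{\min}}\Big)^j\lesssim\frac{r\tau^2}{\sigma_{\min}}\|A\|_{\mathrm F}.$$

Together with Lemma 1, these bounds prove (3.5). ∎

### 5.2 Lower bounds in Theorems 2 and 3

Noise can be added to noiseless data, so lower bounds for $\sigma=0$ hold for all $\sigma$. The term $\sigma^2n^2/p$ follows from Proposition 1(b) at $M^\star=0$. From now on let $\sigma=0$.

When $r\le np$, every estimator has worst-case risk

$$\sup_{\mathcal B_r}\mathbb E\|\widehat M-M^\star\|_{\mathrm F}^2\gtrsim nr/p.\tag{5.2}$$

To see this, take $r$ strips, each consisting of $\lfloor1/(2p)\rfloor$ copies of an independent random sign column. Each row of each strip is entirely unobserved with probability at least $1/2$.

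The main construction is a random $n\times k$ strip of rank at most $s+1$:

$$X_{ij}=\langle x_i,y_j\rangle+a\,u_iv_j.\tag{5.3}$$

Here $y_1,\dots,y_k\in\mathbb R^s$ are fixed unit vectors, $0<a\le1$, and the first term is absent if $s=0$. The other variables are independent. We take $x_i\sim\mathcal N(0,I_s)$ and uniform signs $v_j$. The variable $u_i$ equals $\pm1$ with probability $f/2$ each and is zero otherwise, where $f\le1/2$.

For nonempty $S\subseteq[k]$, put

$$h_S=\sum_{j\in S}\frac{a}{\operatorname{dist}(y_j,\operatorname{span}\{y_l:l\in S\setminus j\})},\qquad \eta_S=\begin{cases}f^2h_S^2,&h_S\le1,\\ f,&h_S>1,\end{cases}$$

with $h_S=\infty$ if $s=0$ or the vectors are dependent. Define

$$w=\max_l\sum_{S\ni l}p^{|S|-1}\eta_S,\qquad w'=\max_l\sum_{S\ni l}(|S|-1)p^{|S|-1}\eta_S.$$

The next two lemmas are proved in Appendix B.

**Lemma 3 (Variance on a strip).** *Suppose $npw'\le1/16$ and $af\ge n^{-C_0}$. Let $B=C\sqrt{\log n}$, with $C$ large in terms of $C_0$. Let $\Pi$ be the law of $X$ conditioned on $\max_{i,j}|\langle x_i,y_j\rangle|\le B-1$. Any estimator that is unbiased on the support of $\Pi$ obeys*
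$$\mathbb E_\Pi\|\widehat X\|_{\mathrm F}^2\gtrsim\frac{nk}{p}\cdot\frac{a^2f^2}{w}.$$

**Lemma 4 (A good configuration).** *Let $s\ge2$, $2kp\le\rho\le1$, $a=\rho/(2s^3)$ and $f=\rho^{s-2}/2$. There are unit vectors $y_1,\dots,y_k$ for which $w,w'\le C\rho^{2s-2}$, with $C$ absolute.*

Take $\rho=c(np)^{-1/q_{s+1}}$ for a small absolute constant $c$, and $k=\lfloor\rho/(2p)\rfloor$. Choose the other parameters as follows.

- For $s=0$, take $a=1$ and $f=1/2$. Then $w\lesssim1$ and $w'\lesssim\rho$.
- For $s=1$, take $y_j=1$, $a=1$ and $f=\rho$. Then $w,w'\lesssim\rho^2$.
- For $2\le s\le\log n$, use Lemma 4.

In each case Lemma 3 applies, and $a^2f^2/w\gtrsim(s+1)^{-6}$. Also $\mathbb E_\Pi\|X\|_{\mathrm F}^2\le4nk$. After division by $B$, the strip has entries in $[-1,1]$. Every unbiased estimator of it has average risk at least

$$\frac{nk}{B^2}\Big(\frac{c'}{(s+1)^6p}-4\Big).\tag{5.4}$$

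For Theorem 2, take $s=r-1$ and pad the strip with zeros. If $\rho/p$ exceeds a large constant, then (5.4) is of order $n\rho/(p^2\log n)$, as claimed. Otherwise $n\rho/p^2\lesssim n/p$. The bound $\mathsf R_r\gtrsim n/p$ always holds, by (5.2) with rank one.

For Theorem 3, take $s=\lfloor\log n\rfloor-1$, so that $\rho$ is of order one. Place $\lfloor r/(s+1)\rfloor$ independent strips side by side; they fit because $r\le np$. Bound (5.4) applies to each strip, with the others acting as independent randomization. If $p\le c''\log^{-6}n$, summing gives order $nr/(p^2\log^8n)$. For larger $p$, use (5.2). ∎

### 5.3 Upper bounds in Theorems 2 and 3

**Growing rank.** Split the data with equal weights. Let $Z$ be the best rank-$r$ approximation of $W_0=p_0^{-1}\mathcal P_{\Omega_0}(M^{(0)})$, so that $\|Z-M^\star\|_{\mathrm F}^2\le8r\|W_0-M^\star\|^2$.

By [BvH16] and Gaussian concentration, a matrix with independent $\mathcal N(0,b_{ij}^2)$ entries has mean squared spectral norm
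$$O\Big(\max_i\sum_jb_{ij}^2+\max_j\sum_ib_{ij}^2+\max_{i,j}b_{ij}^2\log n\Big).$$
Apply this conditionally on $\Omega_0$, after Gaussian symmetrization. Since $np\ge\log n$, it gives $\mathbb E\|W_0-M^\star\|^2\lesssim(1+\sigma^2)n/p$.

Now form $Z^0$ from the second sample. It is unbiased, and its risk is $O((n^2\sigma^2+\mathbb E\|Z-M^\star\|_{\mathrm F}^2)/p)$. As $r\le np$, this proves Theorem 3.

**Fixed rank.** Inverse probability weighting has risk at most $n^2/p$, so we may assume $np$ exceeds a large power of $\log n$. Split $\Omega$ into $O_r(\log n)$ independent masks, and rename their common rate $p$. This affects only logarithmic factors. Put $\rho=(np)^{-1/(2r-1)}$.

On $\mathcal B_r$, all estimators below are deterministically bounded by $n^{O_r(1)}$. We may therefore ignore events of probability $n^{-A}$, for a sufficiently large constant $A=A(r)$. "With high probability" refers to this level. The next two lemmas are proved in Appendix C.

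**Lemma 5 (Reduction to strips).** *From two masks one can compute $Z\in\mathcal B_r$, a set $I$ of rows and a set $J$ of columns with the following property. For $M^\star\in\mathcal B_r$, with high probability, $|I|+|J|\lesssim(\log n)/p$, and $M^\star-Z$ has $\lessapprox p^{-2}$ nonzero entries in $I^c\times J^c$.*

**Lemma 6 (Completing half of a strip).** *Let $X$ be an $n\times k$ matrix of rank at most $r$. From $O_r(1)$ masks one can select at least half of its columns and estimate them without bias, conditionally on the selection. If $\|X\|_\infty\le1$ and $\rho\le kp\lesssim\log n$, the risk on these columns is $\lessapprox n/p+n\rho/p^2$.*

On $I^c\times J^c$, use $Z+p^{-1}\mathcal P_\Omega(M^\star-Z)$ with a fresh mask. Its risk is $\lessapprox p^{-3}\le n\rho/p^2$.

On the columns in $J$, apply Lemma 6 repeatedly with fresh masks. After $O(\log n)$ rounds, fewer than $\rho/p$ columns remain. Inverse probability weighting estimates these with risk at most $n\rho/p^2$. Treat the remaining entries, which lie in the rows $I$, in the same way after transposing.

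Each entry is estimated without bias given the masks that assigned it to its block. The combined estimator is therefore unbiased, and adding the risks proves Theorem 2. ∎

## 6 Discussion

Exact unbiasedness costs nothing to first order under incoherence and sufficient signal, and a polynomial factor in the worst case. Several questions remain.

- *The exact exponent.* For fixed $r\ge2$, Theorem 2 leaves a gap between $q_r$ and $2r-1$. Our estimator learns row spaces from second moments only, and we expect that this can be improved.
- *Computation.* The estimators in Theorems 1 and 3 run in polynomial time. Lemma 5 solves a rank-constrained interpolation problem, and we do not know an efficient substitute.
- *Noise.* The upper bound in Theorem 2 is proved only for $\sigma=0$. The splitting in Theorem 1 uses Gaussian noise of known variance.

## A Proofs for the incoherent case

### A.1 Proof of Proposition 1

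The likelihood ratio of $M^\star+H$ to $M^\star$ is
$$\exp\Big(\sigma^{-2}\sum_{e\in\Omega}(E_eH_e-H_e^2/2)\Big).$$
It is an entire $L^2$-valued function of $H$, whether or not we condition on $\Omega$. An estimator with finite variance at $M^\star$ therefore has an entire mean function $F$.

In (a), the analytic function $(X,Y)\mapsto F(XY^\top)-(XY^\top)_{ij}$ vanishes on an open subset of $\mathbb R^{n\times r}\times\mathbb R^{n\times r}$, hence everywhere. But $F$ depends only on the entries in $\Omega$. This gives the contradiction $1=F(e_ie_j^\top)=F(0)=0$.

In (b), the score in direction $H$ has variance $\|H\|_{\mathrm F}^2/\tau^2$. Differentiate the unbiasedness identity along a curve of matrices of rank at most $r$, and apply Cauchy–Schwarz. Take velocity $H=\mathcal P_TA$ for the first claim and $H=e_ie_j^\top$ for the second. ∎

### A.2 Proof of Lemma 1

Conditions (3.3) and (3.4) give $\nu r^{3/2}\sqrt{\log n}\le c\sigma_{\min}$ for a small constant $c$. On $\mathcal E$, the smallest singular value of $K_1$ is at least $3\sigma_{\min}/8$, so $\gamma=1/\det K_1$. Also,
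$$|\det K_1|\ge(1-1/(4r))^r|\det K|\ge3\pi^\star/8.$$

Now condition on any value of sample $0$. The entries of $W_k-M^\star$ are independent, centered and sub-Gaussian with norm $O(\nu)$. A net argument gives

$$\mathbb P\big(\|K_k-K\|>C\nu(\sqrt r+u)\big)\le2e^{-u^2},\qquad k=1,2.\tag{A.1}$$

In particular, $\|K_1-K\|\le\sigma_{\min}/(8r)$ with conditional probability at least $1-n^{-20}$.

Put $\zeta=\|K_2-K_1\|/(\sqrt r\,\nu)$. Weyl's inequality and the definition of $\gamma$ give $|\gamma\det K_2|\le e^\zeta$ and $\|\gamma\operatorname{adj}K_2\|\le e^\zeta/\nu$. Hence
$$\|M^{\mathsf u}\|_{\mathrm F}\le e^\zeta\big(2\|W_2\|_{\mathrm F}+\|W_2\|_{\mathrm F}^2/\nu\big).$$

For fixed $q$, the $L^q$ norm of $e^\zeta$ is $O(1)$ by (A.1), and that of $\|W_2\|_{\mathrm F}$ is $O(n(b+\sigma)/\sqrt p)$. Since $\nu\ge(b+\sigma)/p$, the conditional $L^4$ norm of $\|M^{\mathsf u}-M^\star\|_{\mathrm F}$ is $O(n^2(b+\sigma))$.

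Use this bound directly on $\mathcal E_0^c$, and with Cauchy–Schwarz on $\mathcal E_0\setminus\mathcal E$. We obtain
$$\mathbb E[\|M^{\mathsf u}-M^\star\|_{\mathrm F}^2;\mathcal E^c]\lesssim n^{-6}(b+\sigma)^2\lesssim n^{-4}\sigma^2\le\tau^4/\sigma_{\min}^2,$$
where the last step uses $\sigma_{\min}\le nb\le n^2\sigma$. ∎

### A.3 Proof of Lemma 2

The polynomial $f_k$ is multilinear in the entries of $H$, so its monomials are orthogonal. Its second moment is thus largest when all variances equal $v$, and we may take the entries to be i.i.d. $\mathcal N(0,v)$. Orthogonal changes of basis preserve this law. They also preserve $\|\Theta\|_{\mathrm F}$, by Cauchy–Binet.

So assume $M^\star$ is diagonal, with entries $s_1,\dots,s_r,0,\dots,0$. Then
$$f_k(H)=\sum_{L\subseteq[r],\,|L|=m-k}\ \prod_{l\in L}s_l\sum_{I,J\supseteq L}\pm\Theta_{IJ}\det H_{I\setminus L,J\setminus L}.$$
Distinct minors of order $k$ are orthogonal and have second moment $k!v^k$. The triangle inequality over $L$ completes the proof. ∎

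## B Proofs for the lower bounds

### B.1 Proof of Lemma 3

In Steps 1–3, $X$ has the unconditioned law (5.3).

**Step 1: a single row.** Suppose a row is observed on $S\neq\emptyset$. Given $v$, its observation $Y$ has law
$$P_v=(1-f)P_0+\tfrac f2(P_++P_-).$$
Here $P_0=\mathcal N(0,\Sigma_S)$, $P_\pm=\mathcal N(\pm av_S,\Sigma_S)$, and $\Sigma_S$ is the Gram matrix of $(y_j)_{j\in S}$. This law depends on $v_S$ only up to a global sign. We claim that for all $v,v'$,

$$\int\frac{(dP_v-dP_{v'})^2}{dP_v+dP_{v'}}\le8\eta_S,\qquad \mathbb E\big[\mathbb E[u\mid Y,v_S]^2\,\big|\,v_S\big]\le8\eta_S.\tag{B.1}$$

The two quantities are always at most $2f$ and $f$, which covers $h_S>1$.

Let $h_S\le1$. The diagonal entries of $\Sigma_S^{-1}$ are the inverse squares of the distances defining $h_S$. Hence $a^2v_S^\top\Sigma_S^{-1}v_S\le h_S^2$, and $\chi^2(P_\pm\|P_0)\le e^{h_S^2}-1\le2h_S^2$. The second quantity in (B.1) equals $\frac{f^2}{4}\int(dP_+-dP_-)^2/dP_v$. Both bounds now follow from $P_v\ge P_0/2$ and the triangle inequality in $L^2(P_0)$.

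**Step 2: comparison with erasures.** Consider a channel from a finite input $z$ to an output $Y$. Suppose its densities satisfy $\int(p_z-p_{z'})^2/(p_z+p_{z'})\le\Delta$ for all $z,z'$. For any input law $\pi$ and centered function $\phi$, Cauchy–Schwarz gives

$$\begin{aligned}\Big(\sum_z\pi_z\phi_zp_z\Big)^2&=\frac14\Big(\sum_{z,z'}\pi_z\pi_{z'}(\phi_z-\phi_{z'})(p_z-p_{z'})\Big)^2\\&\le\frac12\Big(\sum_z\pi_zp_z\Big)\sum_{z,z'}\pi_z\pi_{z'}(\phi_z-\phi_{z'})^2\frac{(p_z-p_{z'})^2}{p_z+p_{z'}}.\end{aligned}$$

Dividing by $\sum_z\pi_zp_z$ and integrating yields $\operatorname{Var}(\mathbb E[\phi\mid Y])\le\min\{\Delta,1\}\operatorname{Var}(\phi)$. The channel that reveals $z$ with probability $\min\{\Delta,1\}$, and otherwise nothing, attains equality.

Fix a row $i$ and a set $S$. Let $D_{-i}$ be the data in the other rows, including their masks. Replace these rows one at a time as follows: a row observed on $S'$ now reveals $v_{S'}$ up to a global sign with probability $\min\{8\eta_{S'},1\}$, and otherwise nothing.

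No replacement decreases $\mathbb E(\mathbb E[v_j\mid D_{-i},v_S]^2)$. To see this, condition on the masks and on all other available information. Then apply the variance inequality with $z=\{v_{S'},-v_{S'}\}$ and $\phi$ the conditional mean of $v_j$ given $z$.

After all replacements, the conditional mean of $v_j$ vanishes unless a chain of revealed sets joins $j$ to $S$. Otherwise the signs in the component of $j$ can be flipped without changing the information. The expected number of chains of length $m$ from a given column, using distinct rows, is at most $(8npw')^m\le2^{-m}$. Therefore

$$\sum_j\mathbb E\big(\mathbb E[v_j\mid D_{-i},v_S]^2\big)\le2|S|.\tag{B.2}$$

**Step 3: predicting $u_iv_j$.** Let $D$ be all the data and $g_{ij}=u_iv_j$. If row $i$ is observed on $S$, with observation $Y_i$, conditional independence gives
$$\mathbb E[g_{ij}\mid D,v_S]=\mathbb E[u_i\mid Y_i,v_S]\ \mathbb E[v_j\mid D_{-i},v_S].$$
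The two factors are independent given $v_S$, and the first vanishes if $S=\emptyset$. By Jensen's inequality, (B.1) and (B.2),

$$\sum_{i,j}\mathbb E\big(\mathbb E[g_{ij}\mid D]^2\big)\le16n\sum_{S\ne\emptyset}p^{|S|}|S|\eta_S\le16nkpw.\tag{B.3}$$

**Step 4: using unbiasedness.** Let $\mathcal A$ be the event that defines $\Pi$. Since $w\ge a^2f^2$, taking $C$ large ensures $\mathbb P(\mathcal A^c)\le\min\{pw,1/2\}$.

Put $\bar g_{ij}=\mathbb E[g_{ij}\mid D,\mathcal A]$. It differs from $\mathbb E[g_{ij}\mid D]$ by at most $2\mathbb P(\mathcal A^c\mid D)$. Thus (B.3) gives $\mathbb E_\Pi\|\bar g\|_{\mathrm F}^2\lesssim nkpw$.

The event $\mathcal A$ is independent of $(u,v)$, so unbiasedness implies
$$nk\,af=\mathbb E_\Pi\langle X,g\rangle=\mathbb E_\Pi\langle\widehat X,g\rangle=\mathbb E_\Pi\langle\widehat X,\bar g\rangle.$$
Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Lemma 4

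Draw $2k$ independent uniform unit vectors in $\mathbb R^s$. By the standard lower tail bound for the beta law, the projection of such a vector onto a fixed $m$-dimensional subspace has norm at most $z$ with probability at most $(2\sqrt s\,z)^m$. For $|S|=t$ with $2\le t\le s$, a union bound gives
$$\mathbb P(h_S>z)\le t\,(2\sqrt s\,at/z)^{s-t+1}\le(\rho/z)^{s-t+1}.$$

In particular, $\mathbb E[h_S^2;h_S\le1]\le\int_0^12z\min\{1,\rho/z\}\,dz\le2\rho$. Hence $\mathbb E\eta_S\le2f^2\rho+f\rho^{(s-t+1)_+}$ for every $t\ge2$. For $t=1$ we have $\eta_S=f^2a^2$. For each $l$, it follows that

$$\mathbb E\sum_{S\ni l}|S|p^{|S|-1}\eta_S\le f^2a^2+\sum_{t\ge2}\frac{t\rho^{t-1}}{(t-1)!}\big(2f^2\rho+f\rho^{(s-t+1)_+}\big)\le C(f^2\rho^2+f\rho^s).$$

The right side is at most $C\rho^{2s-2}$. For some realization, the average of these sums over $l$ obeys the same bound. Keep $k$ vectors whose sums are at most twice the average. Deleting the other vectors only decreases the sums. ∎

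## C Proofs for the fixed-rank upper bound

### C.1 Proof of Lemma 5

Let $Z\in\mathcal B_r$ agree with the observations on the first mask, and set $Z=0$ if no such matrix exists. For $M^\star\in\mathcal B_r$, the matrix $D=M^\star-Z$ has rank at most $2r$ and vanishes on that mask. Put $k=\lceil C_r(\log n)/p\rceil$.

We first show that, with high probability, the support of $D$ contains no matching of size $k$. Such a matching gives a $k\times k$ submatrix with nonzero diagonal. Join two indices if either of the corresponding off-diagonal entries is nonzero. An independent set in this graph gives a nonsingular diagonal submatrix, so it has size at most $2r$. By Turán's theorem, the submatrix has at least $k^2/(4r)$ nonzero entries.

By [RBG01], $m$ polynomials of degree at most $d$ in $N$ variables have at most $\binom{md+N}{N}$ zero patterns. Apply this with $m=k^2$, $d=2$ and $N=4rk$. Including the choice of rows and columns, there are $n^{O(rk)}$ possible supports. Each avoids the mask with probability at most $e^{-pk^2/(4r)}$. A union bound proves the claim when $C_r$ is large.

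By König's theorem, fewer than $k$ lines (rows or columns) cover the support of $D$. Any line outside this cover has at most $k$ nonzero entries.

Let $I$ and $J$ consist of the lines on which the second mask finds more than $4pk$ nonzero entries of $D$. By Chernoff's bound, with high probability no line with at most $k$ nonzero entries is selected, and every line with more than $8k$ is selected. Thus $|I|+|J|\le k$, and at most $8k^2$ nonzero entries remain in $I^c\times J^c$. ∎

### C.2 Proof of Lemma 6

**Estimating the Gram matrix.** Let $G=X^\top X$. For a row $x$ of $X$ with observation indicators $\delta_j$, put $\omega_j=\delta_jx_j/p$ and
$$\Xi=\omega\omega^\top-(1-p)\operatorname{diag}(\omega_j^2).$$
The sum $\widehat G$ of these matrices over all rows is unbiased for $G$.

Let $z,z'$ be unit vectors. Since $(\Xi z)_j=\omega_j(x_jz_j+\sum_{l\ne j}\omega_lz_l)$, we have $\mathbb E\|\Xi z\|_2^2\le\|x\|_2^2(k+1/p)/p$. With $\zeta=\omega-x$, we also have
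$$z'^\top(\Xi-xx^\top)z=\sum_j\big(z'_j\langle x,z\rangle+z_j\langle x,z'\rangle-z_jz'_jx_j\big)\zeta_j+\sum_{j\ne l}z'_jz_l\zeta_j\zeta_l,$$
which has variance $O(k/p+p^{-2})$. Summing over rows and using $kp\lesssim\log n$ gives

$$\mathbb E\|(\widehat G-G)z\|_2^2\lessapprox\|X\|_{\mathrm F}^2/p^2,\qquad \operatorname{Var}(z'^\top\widehat Gz)\lessapprox n/p^2.\tag{C.1}$$

With high probability every row has $O(\log n)$ observations, in which case $\|\Xi\|\lessapprox p^{-2}$. Truncating each summand at this level changes its mean negligibly. The matrix Bernstein inequality then gives, with high probability,
$$\|\widehat G-G\|\lessapprox\|X\|_{\mathrm F}/p+p^{-2}.$$
Scalar Bernstein shows that $\operatorname{tr}\widehat G+(\log n)/p$ and $\|X\|_{\mathrm F}^2+(\log n)/p$ are within constant factors of each other, again with high probability.

Let $B$ be a positive semidefinite matrix of rank at most $r$ nearest to $\widehat G$ in spectral norm. Put $\lambda=L\big((\operatorname{tr}\widehat G)^{1/2}/p+p^{-2}\big)$, where $L$ is a large power of $\log n$. With high probability,

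$$\|B-G\|\le\frac{\lambda}{4r},\qquad \frac{\|X\|_{\mathrm F}}p\le\lambda\lessapprox\frac{\|X\|_{\mathrm F}}p+\frac1{p^2}.\tag{C.2}$$

Condition on this first mask. We use (C.2) only to bound variances; unbiasedness does not depend on it.

**Case I: $B$ has $r$ eigenvalues at least $\lambda$.** Select all columns. Let $\lambda_a$ and $v_a$ be these eigenvalues and their eigenvectors, and set $V=[v_1,\dots,v_r]$.

From fresh masks, form independent copies $\widehat G^{(a)}$. Let $H$ be the $r\times k$ matrix with rows $h_a^\top$, where $h_a=\widehat G^{(a)}v_a/\lambda_a$, and put $K=HV$. Let $d$ be an independent copy of $\det K$. Set $\gamma=1/d$ if $|d|\ge1/2$, and $\gamma=0$ otherwise. With $W=p^{-1}\mathcal P_\Omega(X)$ from one more mask, return

$$\widehat X=(1-\gamma\det K)W+W\Gamma,\qquad\Gamma=\gamma V\operatorname{adj}(K)H.$$

The entries of $W-\widehat X$ are
$$(W-\widehat X)_{ij}=\gamma\det\left(\begin{bmatrix}H\\W_{i,\cdot}\end{bmatrix}[V,e_j]\right).$$
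The $r+1$ stacked rows are independent of each other and of $\gamma$. Their means lie in the row space of $X$, which has dimension at most $r$. The determinant therefore has mean zero, and $\widehat X$ is unbiased.

By (C.2), $\|\mathbb EK-I\|\le1/(4r)$, so $\mathbb E\det K=\det\mathbb EK\ge3/4$. By (C.1) and (C.2), each entry of $K$ has variance $\lessapprox\beta$, where $\beta=\min\{1,n/\|X\|_{\mathrm F}^2\}$. Expanding the determinant in its independent rows gives $\operatorname{Var}(\det K)\lessapprox\beta$. Chebyshev's inequality now yields
$$\mathbb E(1-\gamma\det K)^2\le4\,\mathbb E(d-\det K)^2+\mathbb P(|d|<1/2)\lessapprox\beta.$$

Similarly, $\mathbb E\|h_a\|_2^2\lessapprox1$. Since $\|\Gamma\|_{\mathrm F}\lesssim\prod_a\|h_a\|_2$, independence gives $\mathbb E\|\Gamma\|_{\mathrm F}^2\lessapprox1$. Using $\|X\|^2\le nk\lessapprox n/p$, we conclude that
$$\mathbb E\|\widehat X-X\|_{\mathrm F}^2\le\mathbb E\|\widehat X\|_{\mathrm F}^2\lessapprox\beta\frac{\|X\|_{\mathrm F}^2}{p}+\|X\|^2+\frac np\lessapprox\frac np.$$

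**Case II: $B$ has at most $r-1$ eigenvalues at least $\lambda$.** We first remove columns of high leverage. For a set $S$ of columns, let $B_S$ be the principal submatrix of $B$, and put $\ell_j=[B_S(B_S+\lambda I)^{-1}]_{jj}$. Deleting $j$ multiplies $\det(I+B_S/\lambda)$ by $1-\ell_j$.

Start with $S=[k]$, and delete columns one at a time as long as some $\ell_j$ exceeds
$$\ell=\frac2k\log\det(I+B/\lambda)\lessapprox\frac1k.$$
The determinant never falls below one, so at most $k/2$ columns are deleted. Select the remaining set $S$, and write $X_S$ for these columns of $X$.

Let $V$ hold the eigenvectors of $B_S$ with eigenvalue at least $\lambda$. By interlacing, there are $t\le r-1$ of them. Each row of $V$ has squared norm at most $2\ell$, and (C.2) gives

$$\|X_S(I-VV^\top)\|_{\mathrm F}^2\le2r\lambda.\tag{C.3}$$

Using a fresh mask, estimate each row $x$ of $X_S$ separately. With $D=\operatorname{diag}(\delta_j/p)$, set
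$$\widehat x=VV^\top Dx+\widehat y,\qquad\widehat y_j=\det\big([V,e_j]^\top D[V,x]\big).$$

Every principal minor of $D$ has mean one. By Cauchy–Binet,
$$\mathbb E\widehat y_j=\det([V,e_j]^\top[V,x])=y_j,\qquad\text{where }y=(I-VV^\top)x.$$
Thus $\widehat x$ is unbiased. Its first term has total variance at most $t/p$.

The vector $\widehat y$ is unchanged if $x$ is replaced by $y$. It vanishes unless $V^\top DV$ is invertible and the row has $m\ge t+1$ observations. In that case the Schur complement formula gives
$$\widehat y=\det(V^\top DV)\,D^{1/2}\Pi^\perp D^{1/2}y,$$
where $\Pi^\perp$ projects onto the orthogonal complement of the range of $D^{1/2}V$. Also, $\det(V^\top DV)\le(2\ell m/p)^t$.

Let $N\sim\operatorname{Bin}(k,p)$. Bound $\|D^{1/2}\Pi^\perp D^{1/2}y\|_2^2$ by $p^{-2}\sum_j\delta_jy_j^2$, and condition on $\delta_j=1$ in the $j$th term. This gives
$$\mathbb E\|\widehat y\|_2^2\le\frac{\|y\|_2^2}{p}\Big(\frac{2\ell}p\Big)^{2t}\mathbb E\big[(1+N)^{2t};N\ge t\big]\lessapprox\frac{\|y\|_2^2}{p\,(kp)^t}.$$
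The last step uses $\mathbb E[\binom Nt(1+N)^{2t}]\le(kp)^t\,\mathbb E(1+t+N)^{2t}\lessapprox(kp)^t$.

Summing over rows with (C.3), and using $kp\lesssim\log n$, bounds the risk by
$$\lessapprox\frac np+\frac{\lambda}{p\,(kp)^{r-1}}.$$

If $r=1$, then $\|X\|_{\mathrm F}^2=\|G\|\le2\lambda$, so (C.2) forces $\lambda\lessapprox p^{-2}$. The second term is then $\lessapprox p^{-3}=n\rho/p^2$.

If $r\ge2$, then $nkp^2\ge np\rho\ge1$, so $\lambda\lessapprox\sqrt{nk}/p$. The second term is then
$$\lessapprox\frac{\sqrt{np}\,(kp)^{3/2-r}}{p^3}\le\frac{\sqrt{np}\,\rho^{3/2-r}}{p^3}=\frac{n\rho}{p^2},$$
because $\rho^{1/2-r}=\sqrt{np}$. ∎
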